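\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,parskip,hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\MC}{\mathcal C}
\newcommand{\M}{\mathcal M}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\wm}{w_{\min}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}

\title{A short proof of exponential error rates for MAXCUT-based clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study two semidefinite relaxations of MAX CUT, SDP1 and BalancedSDP, for
separating a mixture of two sub-gaussian populations in $\R^p$. Zhou proved that
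their errors are exponentially small in the signal-to-noise ratio (SNR), with
probability $1-O(n^{-2})$ for a sample of size $n$. We give a short proof from the
Hoeffding and Hanson--Wright inequalities. The error is at most a sum of $n$
positive parts, and one union bound controls this sum at the required probability.
The noise in the Gram matrix enters only through a tail bound for its bilinear
forms. The proof covers unequal cluster sizes and unequal anisotropic covariances.
It also replaces the dimension $p$ in the SNR by an effective rank.
\end{abstract}

\section{Introduction}
\label{sec:intro}
In population clustering, $n$ individuals are measured on $p$ features and are to
be sorted by origin. Each feature may be only weakly informative, and $p$ may far
exceed $n$. Let $X\in\R^{n\times p}$ have independent rows $X_1,\dots,X_n$, let
$\MC_1,\MC_2$ partition $[n]$ into nonempty clusters, and let $\E X_i=\mu^{(\ell)}$
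for $i\in\MC_\ell$. Put
\[
\Delta:=\norm{\mu^{(1)}-\mu^{(2)}}_2>0,\qquad w_\ell:=|\MC_\ell|/n,\qquad
\wm:=\min(w_1,w_2).
\]
The membership vector $u$ equals $1$ on $\MC_1$ and $-1$ on $\MC_2$. The object to
be estimated is $Z^*:=uu^T$.

\subsection{Estimators and convex relaxation}
Let $\one\in\R^n$ be the all-ones vector, $E_n:=\one\one^T$ and $P:=I_n-E_n/n$. The
centered data matrix is $Y:=PX$, and $\lambda$ denotes the average off-diagonal
entry of $YY^T$. Both estimators of Zhou~\cite{Zhou} are built on the
Goemans--Williamson~\cite{GW95} feasible set
$\M:=\{Z\succeq0: Z_{ii}=1\text{ for all }i\}$:
\begin{align*}
\text{(SDP1)}&\qquad \text{maximize }\ \ip{YY^T-\lambda E_n,Z}
   \quad\text{over } Z\in\M,\\
\text{(BalancedSDP)}&\qquad \text{maximize }\ \ip{YY^T,Z}
   \quad\text{over } Z\in\M\text{ with }\ip{E_n,Z}=0 .
\end{align*}

\subsection{Contributions}
The main result of~\cite{Zhou}, Theorems 10 and 11 there, is that the error of
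either program is exponentially small in the SNR.
(a) We reprove it at full strength in Theorems~\ref{thm:sdp1} and~\ref{thm:bal},
from four short lemmas. The proof needs no oracle program, no suprema over
$\ell_1$ neighborhoods, no order statistics and no implicit inequality for the
error.
(b) Our SNR is never smaller than that of~\cite{Zhou}, and can be much larger when
the covariances have low effective rank.
(c) The same lemmas give the polynomial rate of~\cite[Theorem 7]{Zhou} without
Grothendieck's inequality (Theorem~\ref{thm:poly}).
We do not revisit the spectral algorithm studied in~\cite{Zhou}.

\noindent{\bf Organization.}
Section~\ref{sec:approach} gives the model and states the lemmas.
Section~\ref{sec:theory} states the theorems and discusses earlier work. The
theorems are proved in Section~\ref{sec:proofs} and the lemmas in
Section~\ref{sec:lemmas}.

\noindent{\bf Notation.}
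For matrices, $\ip{A,B}=\tr(A^TB)$, and $\norm{A}_2$, $\norm{A}_F$, $\norm{A}_1$ are
the operator, Frobenius and entrywise $\ell_1$ norms. We write
$a\wedge b=\min(a,b)$, $a_+=\max(a,0)$, and
$\norm{\zeta}_{\psi_2}=\inf\{t>0:\E\exp(\zeta^2/t^2)\le2\}$. For $S\subset[n]$, the
vector $u_S\in\R^n$ agrees with $u$ on $S$ and vanishes elsewhere. The letters
$C,c,c_0,c_*$ denote fixed positive absolute constants.

\section{Approach and background}
\label{sec:approach}

\subsection{Roadmap}
After rescaling, we write each objective as $\ip{M+N,Z}$, where
\begin{equation}
\label{eq:N}
N:=\frac{YY^T-\E YY^T}{n\Delta^2}.
\end{equation}
We only ask that the off-diagonal entries of $M$ have the signs of $Z^*$, with a
margin. So $M$ may be random, and it can absorb both the bias and the fluctuation
of $\lambda$. The noise pushes point $i$ away from its cluster by the amount
$-u_i(Nu)_i$. For a threshold $t>0$, the total excess is
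\begin{equation}
\label{eq:Phi}
\Phi_t:=\sum_{i=1}^n\Big(\frac{g_i}{t}-1\Big)_+,\qquad\text{where }\ g_i:=-u_i(Nu)_i .
\end{equation}
We bound the error in terms of $\Phi_t$, and then show that $\Phi_t/n$ is
exponentially small.

\subsection{Technical ingredients}
\begin{definition}[\bf Two-group model]
\label{def:model}
For $i\in\MC_\ell$, let $X_i=\mu^{(\ell)}+H_iW_i$. Here
$H_1,\dots,H_n\in\R^{p\times m}$ are deterministic and not all zero, and the stacked
vector $W=(W_1,\dots,W_n)\in\R^{nm}$ has independent mean-zero coordinates of
$\psi_2$ norm at most $K$. Set $\Gamma_i:=\E\norm{H_iW_i}_2^2$ and
\begin{equation}
\label{eq:snr}
\sigma^2:=K^2\max_i\norm{H_iH_i^T}_2,\qquad
\nu^2:=K^2\max_i\norm{H_iH_i^T}_F,\qquad
s^2:=\frac{\Delta^2}{\sigma^2}\wedge\frac{n\Delta^4}{\nu^4}.
\end{equation}
\end{definition}

This model is in force throughout. We use two classical facts about any vector $W$
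with independent mean-zero coordinates of $\psi_2$ norm at most $K$. For every
fixed vector $f$, square matrix $Q$ and $\tau>0$,
\begin{align}
\label{eq:hoeff}
\Prob\big(|\ip{f,W}|>\tau\big)&\le2\exp\Big(-c_0\frac{\tau^2}{K^2\norm{f}_2^2}\Big),\\
\label{eq:HW}
\Prob\big(|W^TQW-\E W^TQW|>\tau\big)&\le
2\exp\Big(-c_0\Big(\frac{\tau^2}{K^4\norm{Q}_F^2}\wedge\frac{\tau}{K^2\norm{Q}_2}\Big)\Big).
\end{align}
These are Hoeffding's inequality~\cite[Theorem 2.6.3]{Ver18} and the Hanson--Wright
inequality~\cite[Theorem 1.1]{RV13}.

Our first lemma is deterministic. It adapts arguments of Fei and Chen~\cite{FC20}
and of Guo, Fang and Lu~\cite{GFL26}; see Section~\ref{sec:related}.

\begin{lemma}[\bf Deterministic error bound]
\label{lem:det}
Let $t>0$, and let $M,N$ be any symmetric matrices with $\norm{N}_2\le t$ and
$nu_iu_jM_{ij}\ge3t$ for all $i\ne j$. Define $\Phi_t$ by~\eqref{eq:Phi}. If $Z\in\M$
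and $\ip{M+N,Z-Z^*}\ge0$, then
\[
\norm{Z-Z^*}_1\le4n\,\Phi_t .
\]
\end{lemma}

\subsection{Concentration of measure and bias}
In the next three lemmas, $N$ is the matrix~\eqref{eq:N}.

\begin{lemma}[\bf Bilinear forms]
\label{lem:bil}
For all fixed $x,y\in\R^n$ of Euclidean norm at most $1$ and all $\theta>0$,
\[
\Prob\big(|x^TNy|>\theta\big)\le4\exp\big(-c_*ns^2(\theta^2\wedge\theta)\big).
\]
\end{lemma}

\begin{lemma}[\bf Two union bounds]
\label{lem:union}
Let $0<t\le1$ and suppose $\kappa:=c_*s^2t^2\ge16$. Then
\[
\Prob\big(\norm{N}_2>t\big)\le4e^{-n}\qquad\text{and}\qquad
\Prob\big(\Phi_t>ne^{-\kappa/3}\big)\le n^{-2}.
\]
\end{lemma}

\noindent{\bf Bias.}
Unequal traces $\Gamma_i$ bias (SDP1). For that program only, we assume as in
condition (A2) of~\cite{Zhou} that, for a parameter $\xi>0$,
\begin{equation}
\label{eq:A2}
\max_{i,j}|\Gamma_i-\Gamma_j|\le\xi n\Delta^2/3 .
\end{equation}

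\begin{lemma}[\bf Entrywise margin]
\label{lem:bias}
Let $n\ge3$ and $M:=(\E YY^T-\lambda E_n)/(n\Delta^2)$. Under~\eqref{eq:A2},
\[
nu_iu_jM_{ij}\ge\wm^2/2-2\xi/3-\norm{N}_2\qquad\text{for all }i\ne j .
\]
\end{lemma}

\section{Theory}
\label{sec:theory}

\subsection{Main theorems}
One may take $C=2304/c_*$ and $c=c_*/864$ below.

\begin{theorem}[\bf SDP1]
\label{thm:sdp1}
Suppose that $s^2\ge C/\xi^2$ and~\eqref{eq:A2} hold for some $0<\xi\le\wm^2/16$.
With probability at least $1-4/n^2$, every solution $\widehat Z$ of (SDP1) satisfies
\[
\norm{\widehat Z-Z^*}_1/n^2\le\exp(-cs^2\wm^4).
\]
\end{theorem}

\begin{theorem}[\bf BalancedSDP]
\label{thm:bal}
Suppose that $|\MC_1|=|\MC_2|$ and $s^2\ge C$; the traces $\Gamma_i$ are arbitrary.
With probability at least $1-4/n^2$, every solution $\widehat Z$ of (BalancedSDP)
satisfies
\[
\norm{\widehat Z-Z^*}_1/n^2\le\exp(-cs^2).
\]
\end{theorem}

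\begin{theorem}[\bf Polynomial rate]
\label{thm:poly}
Suppose that $s^2\ge C/\xi^2$ and~\eqref{eq:A2} hold for some $0<\xi<1/2$. With
probability at least $1-2e^{-n/3}$, every solution $\widehat Z$ of (SDP1) satisfies
\[
\norm{\widehat Z-Z^*}_F^2\le2\norm{\widehat Z-Z^*}_1\le4\xi n^2/\wm^2 .
\]
\end{theorem}

\begin{corollary}[\bf Misclassification]
\label{cor:round}
In each of these theorems, let $\varepsilon:=\norm{\widehat Z-Z^*}_1/n^2$. Up to a
global sign, the signs of a leading eigenvector of $\widehat Z$ agree with $u$ in
all but at most $4\varepsilon n$ coordinates.
\end{corollary}

\noindent{\bf Signal-to-noise ratios and assumptions.}
The model of~\cite[Lemma 5]{Zhou} is the case of Definition~\ref{def:model} in which
$W$ has unit variances and $H_i$ depends only on the cluster of $i$. The
independent-entry model (A1) there is the case $H_i=I_p$. In both cases we may take
$K$ to be the constant $C_0$ of~\cite{Zhou}, and the SNR used there becomes
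\[
s_Z^2=\frac{\Delta^2}{\sigma^2}\wedge\frac{n\Delta^4}{p\,\sigma^4}.
\]
In~\eqref{eq:snr}, the effective rank $\nu^4/\sigma^4\le p$ takes the place of $p$,
so $s^2\ge s_Z^2$. Theorem 10 of~\cite{Zhou} assumes~\eqref{eq:A2} and the
separation condition of Theorem 6 there. That condition asks that $\xi<\wm^2/16$ and
that $\xi^2s_Z^2$ exceed a large absolute constant. Thus Theorems~\ref{thm:sdp1},
\ref{thm:bal} and~\ref{thm:poly} imply Theorems 10, 11 and 7 of~\cite{Zhou},
respectively. The further assumption $\xi=\Omega(1/(n\wm))$ made there is not needed.

\subsection{Related work}
\label{sec:related}
Gu\'edon and Vershynin~\cite{GuV16} obtained polynomial rates for semidefinite
relaxations in block models. Fei and Chen~\cite{FC19} obtained exponential rates by
projecting onto the tangent space at $Z^*$ and bounding sums of order statistics.
That method was carried to sub-gaussian mixtures, for other programs, by Fei and
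Chen~\cite{FC18} and by Giraud and Verzelen~\cite{GiV18}. The form of the
SNR~\eqref{eq:snr} is due to~\cite{GiV18}. Zhou's proof, the only earlier proof we
know for the two programs and the model considered here, belongs to this line. It
splits the noise into linear and quadratic parts, expands these against the
centering and tangent-space projections, and bounds the resulting terms on $\ell_1$
balls using three families of order statistics. From~\cite{Zhou} we keep the
reference matrix $\E(Y)\E(Y)^T$ and the observation that the balance constraint
cancels the bias.

The ideas in Lemma~\ref{lem:det} are not new. Fei and Chen~\cite{FC20} showed, for
synchronization and block models, that the diagonal dual certificate controls the
error even when $Z^*$ is not optimal. Our inequality~\eqref{eq:basic} is a version of
their basic inequality, written with Gram vectors. Guo, Fang and
Lu~\cite[Section 3.2]{GFL26} bound the error in a block model by a sum of positive
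parts, namely the trace of a diagonal correction to the certificate. Gao and
Zhang~\cite{GZ22} also use Gram vectors, in a fixed-point argument for
synchronization that starts from a preliminary crude bound. These three papers obtain
sharp constants in the exponent, which neither~\cite{Zhou} nor we attempt. They
treat matrices with independent entries above the diagonal, and so do not cover
$YY^T$.

The further simplification lies in the other three lemmas. Lemma~\ref{lem:bil} treats
$N$ as a whole, so centering costs one line and the diagonal needs no separate
treatment. Lemma~\ref{lem:bias} reduces the bias analysis to one formula. Union
bounds over subsets also underlie the order-statistic estimates
of~\cite{FC19,GiV18,Zhou}. In Lemma~\ref{lem:union} the threshold is affine in the
size of the subset, so the union bound sums to an exponential series. This gives
the rate and the probability $1-O(n^{-2})$ together, for bounded and growing $s^2$
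alike, although the $g_i$ are dependent.

\section{Proof of Theorems~\ref{thm:sdp1}, \ref{thm:bal} and~\ref{thm:poly}}
\label{sec:proofs}
All three theorems are vacuous for $n=2$, so let $n\ge3$. We first record two
identities. The entries of any $Z\in\M$ lie in $[-1,1]$, so
\begin{equation}
\label{eq:sign}
|(Z^*-Z)_{ij}|=u_iu_j(Z^*-Z)_{ij},\qquad\text{and hence}\qquad
\norm{Z-Z^*}_1=n^2-u^TZu\le n^2 .
\end{equation}
Next, $\E X_i=\frac12(\mu^{(1)}+\mu^{(2)})+\frac12u_i(\mu^{(1)}-\mu^{(2)})$. Thus
$\E Y=r(\mu^{(1)}-\mu^{(2)})^T$, where $r:=Pu/2$ equals $w_2$ on $\MC_1$ and $-w_1$ on
$\MC_2$. As the rows of $X$ are independent,
\begin{equation}
\label{eq:mean}
\E YY^T=\Delta^2rr^T+P\Gamma P,\qquad\text{where }\ \Gamma:=\diag(\Gamma_1,\dots,\Gamma_n).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:sdp1}]
Take $t=\wm^2/10$. Then $t\ge\xi$, so $\kappa=c_*s^2t^2\ge c_*C\ge16$. Since
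$4e^{-n}\le3/n^2$, Lemma~\ref{lem:union} shows that with probability at least
$1-4/n^2$,
\begin{equation}
\label{eq:event}
\norm{N}_2\le t\qquad\text{and}\qquad\Phi_t\le ne^{-\kappa/3}.
\end{equation}
With $M$ as in Lemma~\ref{lem:bias}, the objective of (SDP1) is
$n\Delta^2\ip{M+N,Z}$. As $Z^*$ is feasible, $\ip{M+N,\widehat Z-Z^*}\ge0$. On the
event~\eqref{eq:event}, Lemma~\ref{lem:bias} gives
$nu_iu_jM_{ij}\ge(\frac12-\frac1{24}-\frac1{10})\wm^2\ge3t$ for $i\ne j$. By
Lemma~\ref{lem:det} and $\kappa\ge16$,
\[
\norm{\widehat Z-Z^*}_1/n^2\le4e^{-\kappa/3}\le e^{-\kappa/6}=\exp(-c_*s^2\wm^4/600).
\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bal}]
Now $r=u/2$, and $Z^*$ is feasible. Every feasible $Z$ has $Z\succeq0$ and
$\one^TZ\one=0$. Hence $Z\one=0$ and $PZP=Z$, so
$\ip{P\Gamma P,Z}=\ip{\Gamma,Z}=\tr\Gamma$ does not depend on $Z$.
By~\eqref{eq:mean}, optimality gives $\ip{M+N,\widehat Z-Z^*}\ge0$ with
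$M:=Z^*/(4n)$. Take $t=1/12$, so that $nu_iu_jM_{ij}=3t$ and
$\kappa=c_*s^2/144\ge16$. Again~\eqref{eq:event} holds with probability at least
$1-4/n^2$, and then Lemma~\ref{lem:det} gives
$\norm{\widehat Z-Z^*}_1/n^2\le e^{-\kappa/6}=\exp(-cs^2)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
Apply Lemma~\ref{lem:union} with $t=\xi/9$, for which $\kappa\ge c_*C/81\ge16$. We get
$\norm{N}_2\le\xi/9$ except with probability at most $4e^{-n}\le2e^{-n/3}$. Let
$\varepsilon=\norm{\widehat Z-Z^*}_1/n^2$. By Lemma~\ref{lem:bias}, \eqref{eq:sign}
and optimality,
\[
n\varepsilon\big(\wm^2/2-7\xi/9\big)\le\ip{M,Z^*-\widehat Z}
\le\ip{N,\widehat Z-Z^*}\le2n\xi/9 .
\]
The last step holds because $\widehat Z$ and $Z^*$ are positive semidefinite with
trace $n$. Since $\varepsilon\le1$, we obtain $\varepsilon\wm^2/2\le\xi$. The
Frobenius bound follows from $|(\widehat Z-Z^*)_{ij}|\le2$.
\end{proof}

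\begin{proof}[Proof of Corollary~\ref{cor:round}]
Let $v$ be a leading unit eigenvector, with its sign chosen so that
$\rho:=\ip{v,u}/\sqrt n\ge0$. By~\eqref{eq:sign}, $u^T\widehat Zu/n=n(1-\varepsilon)$.
As $\widehat Z\succeq0$ has trace $n$, its top eigenvalue lies in
$[n(1-\varepsilon),n]$ and the others are at most $n\varepsilon$. Therefore
$n(1-\varepsilon)\le n\rho^2+n\varepsilon$, and
$\norm{\sqrt n\,v-u}_2^2=2n(1-\rho)\le2n(1-\rho^2)\le4\varepsilon n$. Each $i$ with
$u_iv_i\le0$ contributes at least $1$ to the left side.
\end{proof}

\section{Proof of key lemmas}
\label{sec:lemmas}

\subsection{Proof of Lemma~\ref{lem:det}}
The matrix $(u_iu_jZ_{ij})$ lies in $\M$, so it is the Gram matrix of unit vectors
$v_1,\dots,v_n$. Let $d_i:=v_i-\frac1n\sum_jv_j$ and $a_i:=\norm{d_i}_2^2\in[0,4]$.
Then
\begin{equation}
\label{eq:gram}
u_iu_j(Z^*-Z)_{ij}=1-\ip{v_i,v_j}=\tfrac12\norm{d_i-d_j}_2^2
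=\tfrac12(a_i+a_j)-\ip{d_i,d_j}.
\end{equation}
These numbers are nonnegative and vanish for $i=j$. Since $\sum_id_i=0$, summing them
gives $\norm{Z-Z^*}_1=n\sum_ia_i$. The hypotheses and~\eqref{eq:gram} now yield
\begin{equation}
\label{eq:basic}
\begin{split}
3t\sum_ia_i\le\ip{M,Z^*-Z}&\le\ip{N,Z-Z^*}\\
&=\sum_ia_ig_i+\sum_{i,j}N_{ij}\ip{u_id_i,u_jd_j}
\le\sum_ia_ig_i+t\sum_ia_i .
\end{split}
\end{equation}
The last step uses $\norm{N}_2\le t$ and the fact that $(\ip{u_id_i,u_jd_j})$ is
positive semidefinite with trace $\sum_ia_i$. Subtract $2t\sum_ia_i$ and divide by
$t$ to get $\sum_ia_i\le\sum_ia_i(g_i/t-1)\le4\Phi_t$. \qed

\subsection{Proof of Lemma~\ref{lem:bil}}
Since $N=PNP$, we may replace $x,y$ by $Px,Py$ and assume $x,y\perp\one$. Then
$Y^Tx=\sum_ix_iX_i=b_x+L_xW$, where
\[
b_x:=\tfrac12\ip{u,x}(\mu^{(1)}-\mu^{(2)}),\qquad
L_x:=[x_1H_1,\dots,x_nH_n]\in\R^{p\times nm}.
\]
Here $\norm{b_x}_2\le\sqrt n\,\Delta/2$, and $K\norm{L_x}_2\le\sigma$ because
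$L_xL_x^T=\sum_ix_i^2H_iH_i^T$. The same holds for $y$. Expanding
$\ip{Y^Tx,Y^Ty}$ and subtracting its mean gives
\[
n\Delta^2\,x^TNy=\ip{f,W}+\big(W^TQW-\E W^TQW\big),\qquad
f:=L_x^Tb_y+L_y^Tb_x,\quad Q:=L_x^TL_y .
\]
We have $K^2\norm{f}_2^2\le n\Delta^2\sigma^2$ and $K^2\norm{Q}_2\le\sigma^2$. The
blocks of $Q$ are $x_iy_jH_i^TH_j$, so by Cauchy--Schwarz,
\[
K^4\norm{Q}_F^2=K^4\sum_{i,j}x_i^2y_j^2\ip{H_iH_i^T,H_jH_j^T}\le\nu^4 .
\]
Apply~\eqref{eq:hoeff} and~\eqref{eq:HW} with $\tau=\theta n\Delta^2/2$. The three
ratios in their exponents are at least
\[
\frac{n\theta^2}{4}\cdot\frac{\Delta^2}{\sigma^2},\qquad
\frac{n\theta^2}{4}\cdot\frac{n\Delta^4}{\nu^4},\qquad
\frac{n\theta}{2}\cdot\frac{\Delta^2}{\sigma^2}.
\]
Each is at least $ns^2(\theta^2\wedge\theta)/4$, which proves the lemma with
$c_*=c_0/4$. \qed

\subsection{Proof of Lemma~\ref{lem:union}}
\noindent{\bf Operator norm.}
This is the standard net argument. The unit sphere of $\R^n$ has a $\frac14$-net of
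at most $9^n$ points~\cite[Corollary 4.2.13]{Ver18}. Choose a unit vector $x$ with
$|x^TNx|=\norm{N}_2$, and let $y$ be a nearest point of the net. Then
$|x^TNx-y^TNy|=|(x-y)^TN(x+y)|\le\norm{N}_2/2$, so $|y^TNy|\ge\norm{N}_2/2$.
Lemma~\ref{lem:bil} with $\theta=t/2$ gives
\[
\Prob(\norm{N}_2>t)\le4\cdot9^ne^{-\kappa n/4}\le4e^{-n}.
\]

\noindent{\bf Total excess.}
Let $h:=ne^{-\kappa/3}$. If $\Phi_t>h$, then $S=\{i:g_i>t\}$ is nonempty and satisfies
\begin{equation}
\label{eq:subset}
-u_S^TNu=\sum_{i\in S}g_i>t(|S|+h).
\end{equation}
For a fixed set $S$ of size $k\ge1$, apply Lemma~\ref{lem:bil} with $x=u_S/\sqrt k$,
$y=u/\sqrt n$ and $\theta=t(k+h)/\sqrt{kn}$. Both $n\theta^2=t^2(k+h)^2/k$ and
$n\theta=t(k+h)\sqrt{n/k}$ are at least $t^2(k+h)$. So~\eqref{eq:subset} has
probability at most $4e^{-\kappa(k+h)}$. Put $z:=ne^{-\kappa}$, and note that
$z=h^3/n^2$ and $z\le h$. Summing over all nonempty $S$ and using
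$\binom nk\le n^k/k!$,
\[
\Prob(\Phi_t>h)\le4e^{-\kappa h}\sum_{k\ge1}\frac{z^k}{k!}
\le4z\,e^{z-\kappa h}\le\frac{4h^3e^{-3h}}{n^2}\le\frac1{n^2}.
\]
The last step uses $he^{-h}\le1/e$. \qed

\subsection{Proof of Lemma~\ref{lem:bias}}
Let $\bar\Gamma:=\frac1n\sum_i\Gamma_i$. The entries of $YY^T$ sum to zero, and
$\norm{r}_2^2=nw_1w_2$. So by~\eqref{eq:N} and~\eqref{eq:mean},
\[
-n(n-1)\lambda=\tr YY^T=n\Delta^2(w_1w_2+\tr N)+(n-1)\bar\Gamma .
\]
For $i\ne j$ we have $(P\Gamma P)_{ij}=(\bar\Gamma-\Gamma_i-\Gamma_j)/n$, and therefore
\[
nM_{ij}=\Big(r_ir_j+\frac{w_1w_2}{n-1}\Big)
+\frac{2\bar\Gamma-\Gamma_i-\Gamma_j}{n\Delta^2}+\frac{\tr N}{n-1}.
\]
Multiplied by $u_iu_j$, the first term is at least $\wm^2$ if $i$ and $j$ are in the
same cluster, and equals $w_1w_2\frac{n-2}{n-1}\ge\wm^2/2$ otherwise. The second term
has absolute value at most $2\xi/3$ by~\eqref{eq:A2}. The third has absolute value at
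most $\norm{N}_2$, since $N\one=0$ leaves at most $n-1$ nonzero eigenvalues. \qed

\section{Conclusion}
The exponential rates for (SDP1) and (BalancedSDP) follow from two properties of the
objective: an entrywise margin for $M$, and a tail bound for the fixed bilinear
forms of $N$. Lemma~\ref{lem:det} does not use the mixture model, and
Lemma~\ref{lem:union} uses it only through that tail bound. The argument therefore
applies to any objective on $\M$ with these two properties.

\end{document}
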